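\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Kc}{\mathcal{K}_{c}(\mathbb{R}^{p})}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\HS}{\mathcal{S}}
\newcommand{\dH}{d_{\mathcal{H}}}

\title{The Tukey depth of compact convex random sets.\\
Short proofs and a corrected consistency theorem.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez-de la Fuente, Nieto-Reyes and Ter\'an state eight properties of the Tukey depth of compact convex random sets. We prove seven of them, in full generality, in a few lines each. The eighth, uniform consistency for every distribution, is false in each dimension $p\geq2$, and no other choice of sample version makes it true. We replace it with a sharp bound on the limiting error, valid for every distribution. The bound gives uniform consistency for continuous distributions, for discrete distributions and for random polytopes, and hence always when $p=1$. The continuous case needs only a finite cover and the strong law of large numbers.
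\end{abstract}

\section{Introduction}

Observations such as ranges of measurements or shapes of particles are naturally modelled by compact convex random sets \cite{Molchanov}. A statistical depth ranks such observations from central to outlying. The basic example in $\R^p$ is the depth of Tukey \cite{Tukey},
\[
HD(x;Y)=\inf\{\PP(Y\in H): H\text{ a closed halfspace},\ x\in H\}.
\]
It obeys the axioms of Zuo and Serfling \cite{ZuoSerfling}, and its sample version is uniformly consistent for every distribution \cite{Donoho}.

Cascos, Li and Molchanov \cite{Cascos} carried this depth over to convex sets by means of support functions. Gonz\'alez-de la Fuente, Nieto-Reyes and Ter\'an \cite{GNT} tested the resulting function $D_{CT}$ against nine properties, which are recalled in Section \ref{properties}. Their conclusion is that P1, P2, P3a, P4a, P4b, P5, P6 and P7 hold, while P3b fails. Two parts are stated as theorems: uniform consistency, P6 \cite[Theorem 4.10]{GNT}, and convexity of the contours, P7 \cite[Theorem 4.11]{GNT}.

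Our purpose is to prove this conclusion as simply as possible. \emph{It cannot be proved at full strength, because the consistency theorem is false for $p\geq 2$.} What we prove is the following.
\begin{itemize}
\item Every assertion other than P6 holds with no added hypothesis. Apart from affine invariance, which is a change of variable, they are read off from Lemma \ref{basic}.
\item For $p\geq2$, a set can have depth arbitrarily close to $1$ while its sample depth is almost surely $0$ for all sample sizes (Theorem \ref{false}). Changing the estimator does not restore P6 (Proposition \ref{noestimator}).
\item For every distribution, the limiting uniform error is at most the largest probability of an event $\{s_\Gamma(u)=t\}$, where polytopes and atoms of the distribution are not counted (Theorem \ref{consistency}).
\end{itemize}

The closest earlier result on consistency is \cite[Theorem 3.7]{GNT26}, where the same authors treat fuzzy random variables whose support functions have continuous distributions. Restricted to ordinary sets, it is case (i) of Theorem \ref{consistency}, so that case is not new as a statement. Our comparison with \cite{GNT26} concerns statements only, and we do not treat fuzzy sets. For functional data, failures of consistency and conditions that restore it are studied by Kuelbs and Zinn \cite{KuelbsZinn} and by Gijbels and Nagy \cite{GijbelsNagy}.

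The methods also have precedents. The covering argument in Lemma \ref{cover} is classical bracketing over a compact parameter set \cite[Theorem 19.4 and Example 19.8]{vdV}; see also Ranga Rao \cite{Rao}. The counterexample realizes with convex sets the Borel--Cantelli mechanism of \cite[Theorem 3]{KuelbsZinn}. Writing contours as intersections of one-dimensional constraints is familiar for projection-based and infimal depths \cite{Dyckerhoff,Mosler,Boxplot}. No result of \cite{GNT} or \cite{GNT26} is used in the proofs.

Section \ref{preliminaries} fixes the notation. Section \ref{halfspaces} defines the depth and proves Lemma \ref{basic}. Section \ref{properties} goes through the properties, and Section \ref{discussion} draws the consequences.

\section{Preliminaries on compact convex random sets}\label{preliminaries}

We write $\Kc$ for the family of non-empty compact convex subsets of $\R^p$, with Minkowski addition, and $\Sp$ for the unit sphere. A set $K\in\Kc$ is determined by the values on $\Sp$ of its support function
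\[
s_K(u)=\max_{x\in K}\langle x,u\rangle,\qquad u\in\R^p.
\]
For a $p\times p$ matrix $M$ and $\gamma\geq0$, the definition gives
\begin{equation}\label{linear}
s_{MK+L}(u)=s_K(M^Tu)+s_L(u),\qquad s_{\gamma K}(u)=s_K(\gamma u)=\gamma s_K(u).
\end{equation}
The Hausdorff metric is $\dH(K,L)=\max_{u\in\Sp}|s_K(u)-s_L(u)|$, and we put
\[
\|K\|=\dH(K,\{0\})=\max_{x\in K}\|x\|=\max_{u\in\Sp}s_K(u).
\]
Since $|s_K(u)-s_K(v)|\leq\|K\|\,\|u-v\|$, the map $(K,u)\mapsto s_K(u)$ is continuous.

A compact convex random set $\Gamma$ is a Borel measurable map from a probability space $(\Omega,\mathcal A,\PP)$ to $(\Kc,\dH)$. Its distribution is denoted by $P$. An \emph{atom} of $P$ is a set $K$ with $P(\{K\})>0$. A \emph{polytope} is the convex hull of finitely many points.

\section{Halfspaces and the Tukey depth in $\Kc$}\label{halfspaces}

Let $\HS$ be the class of all halfspaces
\[
S^-_{u,t}=\{K\in\Kc:s_K(u)\leq t\},\qquad S^+_{u,t}=\{K\in\Kc:s_K(u)\geq t\},
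\]
with $u\in\Sp$ and $t\in\R$. The Tukey depth of $K$ with respect to $\Gamma$ is
\begin{align}
D_{CT}(K;\Gamma)&=\inf\{P(H):H\in\HS,\ K\in H\}\label{def1}\\
&=\inf_{u\in\Sp}\min\bigl\{\PP(s_\Gamma(u)\leq s_K(u)),\ \PP(s_\Gamma(u)\geq s_K(u))\bigr\}.\label{def2}
\end{align}
The two expressions agree because, for a given direction and sign, the smallest halfspace containing $K$ has $t=s_K(u)$. The contours are $D_\alpha=\{K:D_{CT}(K;\Gamma)\geq\alpha\}$.

\begin{lemma}\label{basic}
For every compact convex random set $\Gamma$:
\begin{itemize}
\item[(a)] each $D_\alpha$ is closed and convex;
\item[(b)] $D_{CT}(K;\Gamma)+D_{CT}(L;\Gamma)\leq1$ whenever $K\neq L$;
\item[(c)] $D_{CT}(K;\Gamma)\leq\PP(\|\Gamma\|\geq\|K\|)$ for all $K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{def2}, $D_\alpha=\bigcap_{u\in\Sp}\{K:s_K(u)\in I_u\}$, where
\[
I_u=\{t:\PP(s_\Gamma(u)\leq t)\geq\alpha\}\cap\{t:\PP(s_\Gamma(u)\geq t)\geq\alpha\}.
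\]
The first probability is non-decreasing and right-continuous in $t$, and the second is non-increasing and left-continuous. So $I_u$ is a closed interval, possibly empty. The map $K\mapsto s_K(u)$ is continuous and preserves convex combinations, so the preimage of $I_u$ is closed and convex.

(b) After swapping $K$ and $L$ if necessary, $s_K(u)<s_L(u)$ for some $u\in\Sp$. Then $S^-_{u,s_K(u)}$ and $S^+_{u,s_L(u)}$ are disjoint and contain $K$ and $L$, respectively.

(c) Take $u\in\Sp$ with $s_K(u)=\|K\|$. The halfspace $S^+_{u,\|K\|}$ contains $K$, and all its members have norm at least $\|K\|$.
\end{proof}

\subsection{The sample version}

Let $X_1,X_2,\ldots$ be independent copies of $\Gamma$ and let $P_n=n^{-1}\sum_{i\leq n}\delta_{X_i}$. The sample depth $D_{CT,n}(\cdot;\Gamma)$ is given by \eqref{def1} with $P_n$ in place of $P$. Both depths of a set are infima over the same halfspaces, so
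\begin{equation}\label{reduction}
\Delta_n:=\sup_{K\in\Kc}|D_{CT,n}(K;\Gamma)-D_{CT}(K;\Gamma)|\leq\sup_{H\in\HS}|P_n(H)-P(H)|.
\end{equation}

\section{Properties of the Tukey depth for compact convex sets}\label{properties}

We keep the labels of \cite{GNT}. Each property of a depth $D$ is required for every $\Gamma$, and the metric is always $\dH$.

\subsection{Property I. Affine invariance.}

\begin{itemize}
\item[\bf(P1)] \emph{$D(MK+L;M\Gamma+L)=D(K;\Gamma)$ for all non-singular $M$ and all $K,L\in\Kc$.}
\end{itemize}

\begin{proposition}
P1 holds for $D_{CT}$.
\end{proposition}

\begin{proof}
By homogeneity, the infimum in \eqref{def2} may be taken over all $u\neq0$. By \eqref{linear},
\[
s_{M\Gamma+L}(u)-s_{MK+L}(u)=s_\Gamma(M^Tu)-s_K(M^Tu),
\]
and $M^T$ permutes the non-zero vectors.
\end{proof}

\subsection{Property II. Maximality at the center of symmetry.}

As in \cite{GNT}, $\Gamma$ is \emph{compact-symmetric} about $K$ if, for each $u\in\Sp$, the variable $s_\Gamma(u)-s_K(u)$ has the same distribution as its negative.

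\begin{itemize}
\item[\bf(P2)] \emph{If $\Gamma$ is compact-symmetric about $K$, then $K$ maximizes $D(\cdot;\Gamma)$.}
\end{itemize}

\begin{proposition}
P2 holds for $D_{CT}$.
\end{proposition}

\begin{proof}
All probabilities in \eqref{def2} are at least $1/2$, so $D_{CT}(K;\Gamma)\geq1/2$. By Lemma \ref{basic}(b), every other set has depth at most $1/2$.
\end{proof}

\subsection{Property III. Monotonicity with respect to the center.}

Let $K$ maximize $D(\cdot;\Gamma)$.
\begin{itemize}
\item[\bf(P3a)] \emph{$D((1-\lambda)K+\lambda L;\Gamma)\geq D(L;\Gamma)$ for all $L\in\Kc$ and $\lambda\in[0,1]$.}
\item[\bf(P3b)] \emph{$D(L;\Gamma)\geq D(S;\Gamma)$ whenever $\dH(K,S)=\dH(K,L)+\dH(L,S)$.}
\end{itemize}

\begin{proposition}
P3a holds for $D_{CT}$, and P3b fails in every dimension.
\end{proposition}

\begin{proof}
For $\alpha=D_{CT}(L;\Gamma)$, the convex set $D_\alpha$ contains $K$ and $L$. This is P3a.

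For P3b we place the example of \cite{GNT} on the line spanned by a unit vector $e$. Let $\Gamma$ equal $K=[1,2]e$ with probability $3/4$ and $S=[2,7]e$ otherwise, and let $L=[3,5]e$. The distances in P3b are $5=3+2$. The set $K$ has depth at least $3/4$, so it is deepest by Lemma \ref{basic}(b). The set $S$ has depth at least $1/4$, whereas $L$ lies in the $P$-null halfspace $S^-_{-e,-3}$.
\end{proof}

\subsection{Property IV. Vanishing at infinity.}

Again let $K$ maximize $D(\cdot;\Gamma)$.
\begin{itemize}
\item[\bf(P4a)] \emph{$D(K+nL;\Gamma)\to0$ for every $L\neq\{0\}$.}
\item[\bf(P4b)] \emph{$D(K_n;\Gamma)\to0$ whenever $\dH(K,K_n)\to\infty$.}
\end{itemize}

\begin{proposition}
P4a and P4b hold for $D_{CT}$.
\end{proposition}

\begin{proof}
We have $\|K+nL\|\geq n\|L\|-\|K\|\to\infty$ and $\|K_n\|\geq\dH(K,K_n)-\|K\|\to\infty$. Apply Lemma \ref{basic}(c).
\end{proof}

This argument does not need a fixed direction $u$ with $s_{K_n}(u)\to\infty$. Such a direction is asserted in \cite[Proposition 4.8]{GNT}, but there is none for $K_n=\{(-1)^nne\}$.

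\subsection{Property V. Upper semicontinuity.}

\begin{itemize}
\item[\bf(P5)] \emph{$\limsup_nD(K_n;\Gamma)\leq D(K;\Gamma)$ whenever $\dH(K_n,K)\to0$.}
\end{itemize}

\begin{proposition}
P5 holds for $D_{CT}$.
\end{proposition}

\begin{proof}
P5 is equivalent to the closedness of all contours, which is part of Lemma \ref{basic}(a).
\end{proof}

\subsection{Property VI. Consistency.}

\begin{itemize}
\item[\bf(P6)] \emph{The sample version $D_n$ satisfies $\sup_{K\in\Kc}|D_n(K;\Gamma)-D(K;\Gamma)|\to0$ almost surely.}
\end{itemize}

The argument for P6 in \cite{GNT} applies the Dvoretzky--Kiefer--Wolfowitz inequality in each direction $u$, and then uses the same bound for the supremum over $u$. That step is invalid, because the exceptional event depends on $u$. The statement itself fails.

\begin{theorem}\label{false}
Let $p\geq2$ and $0<a<1$. There are a compact convex random set $\Gamma$ and a set $L\in\Kc$ such that $D_{CT}(L;\Gamma)\geq a$ and, almost surely, $D_{CT,n}(L;\Gamma)=0$ for all $n$.
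\end{theorem}

\begin{proof}
The idea is to delete extreme points of $L$ at random. Consider the distinct unit vectors $e_k=(\cos(1/k),\sin(1/k),0,\ldots,0)$, $k\geq1$, and their limit $e_0$. For $x=(x_k)_{k\geq1}\in\{0,1\}^{\mathbb N}$, let $K_x$ be the convex hull of the compact set $\{e_0\}\cup\{e_k:x_k=1\}$. Then
\begin{equation}\label{bits}
s_{K_x}(e_k)=1\ \text{ if }x_k=1,\qquad s_{K_x}(e_k)<1\ \text{ if }x_k=0.
\end{equation}
Thus $x\mapsto K_x$ is injective. It is also continuous, since $\dH(K_x,K_y)\leq1/m$ when $x$ and $y$ share their first $m$ coordinates.

Let $\eta=(\eta_k)_{k\geq1}$ consist of independent Bernoulli variables with mean $a$, and put $\Gamma_x=K_{x\eta}$, where the product is coordinatewise. For each $u$, the maximum defining $s_{K_x}(u)$ is attained at $e_0$ or at some $e_k$ with $x_k=1$. That point belongs to $\Gamma_x$ with probability at least $a$, and $\Gamma_x\subseteq K_x$. Hence $\PP(s_{\Gamma_x}(u)=s_{K_x}(u))\geq a$, and \eqref{def2} gives
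\begin{equation}\label{deep}
D_{CT}(K_x;\Gamma_x)\geq a.
\end{equation}

Represent the sample as $X_i=K_{x\eta^i}$, with $\eta^1,\eta^2,\ldots$ independent copies of $\eta$. Each $k$ belongs to
\[
J_n=\{k:\eta^1_k=\cdots=\eta^n_k=0\}
\]
independently with probability $(1-a)^n>0$. So almost surely every $J_n$ is infinite. Now take $x=(1,1,\ldots)$, $L=K_x$ and $\Gamma=\Gamma_x$. For $k\in J_n$, \eqref{bits} shows that $S^+_{e_k,1}$ contains $L$ and none of $X_1,\ldots,X_n$.
\end{proof}

In this example, events of the form $\{s_\Gamma(u)=t\}$ have large probability. The next theorem shows that nothing else can obstruct consistency. Let $\mathcal V\subseteq\Kc$ consist of all polytopes and all atoms of $P$, and set
\[
\tau(\Gamma)=\sup_{u\in\Sp,\ t\in\R}\PP\bigl(s_\Gamma(u)=t,\ \Gamma\notin\mathcal V\bigr).
\]

\begin{theorem}\label{consistency}
For every compact convex random set $\Gamma$, almost surely,
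\[
\limsup_{n\to\infty}\ \sup_{K\in\Kc}|D_{CT,n}(K;\Gamma)-D_{CT}(K;\Gamma)|\leq\tau(\Gamma).
\]
In particular, the convergence in P6 holds in each of the following cases, and for mixtures of them:
\begin{itemize}
\item[(i)] $s_\Gamma(u)$ has a continuous distribution for every $u\in\Sp$;
\item[(ii)] $\Gamma$ takes countably many values;
\item[(iii)] $\Gamma$ is almost surely a polytope, as it always is when $p=1$.
\end{itemize}
\end{theorem}

The main step is the following lemma. With $\mathcal B=\Kc$, the lemma and \eqref{reduction} are already a complete proof of case (i).

\begin{lemma}\label{cover}
Let $\mathcal B\subseteq\Kc$ be a Borel set and let $\beta=\sup_{u\in\Sp,\,t\in\R}\PP(s_\Gamma(u)=t,\ \Gamma\in\mathcal B)$. Put $Q=P(\cdot\cap\mathcal B)$ and $Q_n=P_n(\cdot\cap\mathcal B)$. Then, almost surely,
\[
\limsup_{n\to\infty}\ \sup_{H\in\HS}|Q_n(H)-Q(H)|\leq\beta.
\]
\end{lemma}

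\begin{proof}
We treat the halfspaces $S^+_{u,t}$; the proof for $S^-_{u,t}$ is identical. Allow $t=\pm\infty$, so that $z=(u,t)$ ranges over the compact metrizable space $Z=\Sp\times[-\infty,\infty]$. Fix $\varepsilon>0$. For a closed ball $V$ centered at $z$, put
\[
A_V=\bigcap_{w\in V}S^+_w,\qquad B_V=\bigcup_{w\in V}S^+_w.
\]
Both sets are closed, the second because $V$ is compact. If $s_K(u)\neq t$, the continuity of $s_K$ gives $K\notin B_V\setminus A_V$ for all small $V$. So, as the radius decreases to $0$, the sets $B_V\setminus A_V$ decrease to a subset of $\{K:s_K(u)=t\}$. Hence each $z$ is the center of a ball $V$ of positive radius with $Q(B_V\setminus A_V)\leq\beta+\varepsilon$.

Cover $Z$ by finitely many of these balls. If $w\in V$, then $A_V\subseteq S^+_w\subseteq B_V$, so
\[
|Q_n(S^+_w)-Q(S^+_w)|\leq\beta+\varepsilon+\max\{|Q_n(A_V)-Q(A_V)|,\ |Q_n(B_V)-Q(B_V)|\}.
\]
By the strong law of large numbers, the maximum tends to $0$ almost surely for each of the finitely many balls. Let $\varepsilon\to0$ along a sequence.
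\end{proof}

To discard $\mathcal V$ we use the two textbook facts that underlie the multivariate case; see \cite{VC} and \cite[Chapters 12 and 13]{DGL}. First, closed halfspaces of $\R^p$ cut out at most $(N+1)^{p+1}$ subsets of any $N$ points. Second, suppose that the number of subsets of any $n$ points cut out by a countable class $\mathcal C$ of measurable sets is bounded by a polynomial in $n$. Then $\sup_{C\in\mathcal C}|P_n(C)-P(C)|\to0$ almost surely.

\begin{proof}[Proof of Theorem \ref{consistency}]
Let $\mathcal V_m$ consist of the polytopes with at most $m$ vertices and the at most $m$ atoms of mass at least $1/m$. These families are closed and increase to $\mathcal V$, which is therefore Borel.

Whether a polytope belongs to $S^+_{u,t}$ is determined by which of its vertices satisfy $\langle x,u\rangle\geq t$, and similarly for $S^-_{u,t}$. So $\HS$ cuts out at most $2^{m+1}(mn+1)^{p+1}$ subsets of any $n$ members of $\mathcal V_m$. It follows that
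\begin{equation}\label{vc}
\sup_{H\in\HS}|P_n(H\cap\mathcal V_m)-P(H\cap\mathcal V_m)|\to0\quad\text{almost surely.}
\end{equation}
Countability is no restriction here, since the supremum is unchanged if $t$ is rational and $u$ lies in a countable dense subset of $\Sp$. Indeed, if $t_j<t$, $t_j\to t$ and $\|u_j-u\|\leq(t-t_j)^2$, then the indicators of $S^+_{u_j,t_j}$ converge pointwise to that of $S^+_{u,t}$, because each $s_K$ is Lipschitz. For $S^-_{u,t}$, take $t_j>t$.

Split each halfspace in \eqref{reduction} into its parts in $\Kc\setminus\mathcal V$, in $\mathcal V_m$ and in $\mathcal V\setminus\mathcal V_m$. Apply Lemma \ref{cover} to the first part and \eqref{vc} to the second. The third contributes at most $\max\{P_n(\mathcal V\setminus\mathcal V_m),P(\mathcal V\setminus\mathcal V_m)\}$. By the strong law,
\[
\limsup_n\Delta_n\leq\tau(\Gamma)+P(\mathcal V\setminus\mathcal V_m)\quad\text{almost surely.}
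\]
Let $m\to\infty$. In cases (i)--(iii) and their mixtures, $\tau(\Gamma)=0$.
\end{proof}

\begin{example}
For $p\geq2$, no smaller function of $\tau(\Gamma)$ can replace the bound. Let $0<\lambda\leq1$. With probability $\lambda$, draw $\Gamma$ as in Theorem \ref{false}. Otherwise let $\Gamma$ be a ball centered at $0$ with radius uniform on $(0,1)$. The balls contribute nothing to $\tau(\Gamma)$, and the choice $(u,t)=(e_0,1)$ gives $\tau(\Gamma)=\lambda$. The depth of $L$ is at least $a\lambda$. Its sample depth is still $0$, since none of the balls belongs to $S^+_{e_k,1}$. Thus, almost surely, $\Delta_n\geq a\tau(\Gamma)$ for all $n$, and $a<1$ is arbitrary.
\end{example}

One might hope to recover P6 with a different sample version. However, in the worst case no estimator improves on the constant $1/2$.

\begin{proposition}\label{noestimator}
Let $p\geq2$ and $1/2<a<1$, and let $T_n:\Kc^{n+1}\to\R$, $n\geq1$, be Borel functions. There is a compact convex random set $\Gamma$ such that, almost surely, for all $n$,
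\[
\sup_{K\in\Kc}|T_n(K;X_1,\ldots,X_n)-D_{CT}(K;\Gamma)|\geq a-\tfrac12.
\]
\end{proposition}

\begin{proof}
We use the notation of the proof of Theorem \ref{false}. Let $\mu$ be the fair coin-tossing measure on $\{0,1\}^{\mathbb N}$. Fix $n$ and $\eta^1,\ldots,\eta^n$ with $J_n$ infinite. Let $G$ be the set of $x$ such that, for the sample $X_i=K_{x\eta^i}$, we have $T_n(K_x)>1/2$, and $T_n(K_y)<1/2$ for every $y\neq x$ that differs from $x$ in finitely many coordinates. By \eqref{deep} and Lemma \ref{basic}(b), if the uniform error for $\Gamma_x$ is less than $a-1/2$, then $x\in G$.

Flipping finitely many coordinates of $x$ within $J_n$ does not change the sample, so two distinct elements of $G$ cannot differ by such a flip. The images of $G$ under these infinitely many flips are therefore disjoint. They have equal measure, so $\mu(G)=0$.

The conditions defining $G$ are jointly Borel in $(x,\eta^1,\ldots,\eta^n)$. By Fubini's theorem and a countable union over $n$, the conclusion holds with $\Gamma=\Gamma_x$ for $\mu$-almost every $x$.
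\end{proof}

\subsection{Property VII. Convexity of the contours.}

\begin{itemize}
\item[\bf(P7)] \emph{The set $\{K\in\Kc:D(K;\Gamma)\geq\alpha\}$ is convex for each $\alpha\in[0,1]$.}
\end{itemize}

\begin{theorem}
P7 holds for $D_{CT}$.
\end{theorem}

\begin{proof}
This was shown in Lemma \ref{basic}(a).
\end{proof}

\section{Discussion}\label{discussion}

In the terminology of \cite{GNT}, a depth is \emph{algebraic} if it satisfies P1, P2, P3a and P4a, and \emph{restricted algebraic} if it also satisfies P5, P6 and P7. The results above settle the status of $D_{CT}$.
\begin{itemize}
\item In every dimension it is an algebraic depth, and it also satisfies P4b, P5 and P7.
\item Over all distributions, it is a restricted algebraic depth if and only if $p=1$.
\item Over the distributions with $\tau(\Gamma)=0$, it has all the properties of a restricted algebraic depth, in every dimension.
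\end{itemize}

The condition $\tau(\Gamma)=0$ involves no moments and no bound on the number of vertices of a random polytope. It is sufficient but not necessary. For instance, let $p\geq2$ and let $\Gamma$ be the unit ball centered at $Ye$, where $e$ is a unit vector and $Y$ is a continuous real random variable. A direction orthogonal to $e$ shows that $\tau(\Gamma)=1$. Yet $s_\Gamma(u)=1+Y\langle e,u\rangle$, so $\Delta_n\to0$ almost surely by \eqref{reduction} and the classical Glivenko--Cantelli theorem. We do not characterize the distributions for which the sample depth is uniformly consistent.

\end{document}
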